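# The Exact Minimax Risk of Model Agnostic Time Series Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Amjad, Shah and Shen showed that a noisy, partially observed time series can be imputed when its $L\times N$ Page matrix is close to a matrix of low rank. Their forecasting theorem needs further hypotheses and bounds a training error. Later out-of-sample bounds need a balanced spectrum and a subspace inclusion condition. We show that the imputation hypothesis alone suffices for out-of-sample, one-step forecasting, and we determine the minimax risk with its leading constant. Suppose the Page matrix is within $\delta$ of rank $r$, the samples have second moment at most $\sigma^2$, and each is observed with probability $p$. Under mild growth conditions the risk is
$$(1+o(1))\Big(\delta^2+\sigma^2\,\frac{\log n}{n}\Big),\qquad n=\frac{pLN}{r(L+N)},$$
at every aspect ratio. A polynomial-time spectral algorithm attains it without knowing $r$, $\delta$ or $p$. The main tool is an elliptical potential inequality for arbitrary convex nondecreasing functions of a Gram matrix. It also gives regret $O(r(L+N)\log L)$ on arbitrary bounded data, and guarantees under finite-variance martingale noise with history-dependent missingness.

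## 1 Introduction

Consider a deterministic signal $f(1),\dots,f(T)$. At time $t$, a random variable $X(t)$ with mean $f(t)$ is revealed with probability $p$ and is otherwise missing. To *impute* is to estimate $f(t)$ from all the data. To *forecast* is to estimate it from the data strictly before $t$. In both cases we measure
$$\mathrm{MSE}(\hat f,f)=\frac1T\sum_{t=1}^T\mathbb E\big(\hat f(t)-f(t)\big)^2 .$$

Write $T=LN$. The *Page matrix* of $f$ is the $L\times N$ matrix $M_{ij}=f(i+(j-1)L)$. Agarwal, Amjad, Shah and Shen [1] call a series $(r,\delta)$-imputable if its samples are independent and sub-Gaussian with norm at most $\sigma$, and $M$ is entrywise within $\delta$ of a matrix of rank $r$. For $L\le N$ and $\|f\|_2^2\asymp\sigma^2T$, their Theorem 4.1 gives an imputation error of order
$$p^{-1}\big(\sigma\delta+\sigma^2\sqrt{r/L}\big).\tag{1}$$
Their Theorem 4.2 concerns forecasting. It assumes a linear relation among the rows of every shifted Page matrix, additive noise, and a matrix estimator that is accurate in every row. It bounds the error on the responses used for fitting, and generalization is left open there.

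This paper solves the out-of-sample problem under the hypothesis of the imputation theorem.

### 1.1 Overview of contributions

**Imputable series can be forecast.** Put $n=pT/(r(L+N))$, roughly the number of observations per free parameter. Theorem 4.1 gives a forecaster with
$$\mathrm{MSE}\le(1+2\epsilon)\Big(\delta^2+\sigma^2\frac{\log(1+n)}{n}\Big)+\frac{C\sigma^2}{\epsilon^2 n}.$$
It needs no recurrence, spectral gap, incoherence or subspace inclusion. A forecast is also an imputation. So, at the price of a logarithm and using only past data, the terms $\sigma\delta/p$ and $\sigma^2p^{-1}\sqrt{r/L}$ in (1) become $\delta^2$ and $\sigma^2r/(pL)$.

**A matching lower bound.** Theorem 4.2 shows that the logarithm is necessary for forecasting, and that both leading constants are optimal.

**Dependent noise and missingness.** Theorem 4.3 allows martingale noise with only two moments. It also allows unknown observation probabilities that depend on the past, within a known range. When that range has bounded ratio, the error is $O(\delta^2+\sigma^2n^{-1}\log T)$.

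**A potential inequality.** The upper bounds come from one deterministic statement, Theorem 2.1. Its core is Lemma 2.1, which rests on the fact that $s\mapsto\det\varphi(S+szz^\top)$ is convex for every convex nondecreasing $\varphi\ge1$.

### 1.2 Related works

**Forecasting with Page matrices.** The closest results are those of Agarwal, Alomar and Shah [2] and of Alomar, Dahleh, Mann and Shah [3]. For one series, with $L\asymp\sqrt T$ and the other parameters fixed, they obtain out-of-sample error $\tilde O(T^{-1/2})$. They assume that the nonzero singular values are balanced and that future columns lie in the span of the training columns. Shen [4] obtains pointwise inference under conditions of the same kind. These papers also treat several series at once, which we do not.

In their regime our exponent of $T$ is the same. What is new is the removal of those assumptions and the exact dependence on all parameters. Their predictors are fitted once, whereas ours is refitted after each column. Our guarantee is an average over time. This is unavoidable, since a single unannounced spike has a Page matrix of rank one.

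**Linear recurrences.** For fully observed signals obeying a short recurrence, adaptive filtering gives faster rates; see Juditsky and Nemirovski [5] and Ostrovskii [6]. That class is much smaller than the imputable class, and our lower bound does not apply to it.

**Matrix estimation.** The bound (1) builds on Chatterjee [7]. Offline completion of a bounded rank-$r$ matrix at rate $\sigma^2/n$ is known, up to a logarithm in [8] and without it in [9]. Thus using only the past costs a factor of order $\log n$. For models of fixed dimension, a logarithmic cost per parameter goes back to Rissanen [10].

**Online learning.** Exponential weights over a net of low-rank matrices has logarithmic regret per parameter [11], but takes exponential time. The efficient algorithms for online matrix prediction [12] and online PCA [13] address other protocols and have square-root regret.

Within each column we use the Vovk–Azoury–Warmuth forecaster [14, 15]. The classical elliptical potential lemma [11, Lemma 11.11] corresponds to affine $\varphi$ in Lemma 2.1, and [16] treats powers of the Gram matrix. Flooring the eigenvalues of a sample covariance appears in probabilistic PCA [17]. Updating a forecast within a period from earlier singular vectors appears in [18]. Our robust variant borrows augmented inverse probability weighting [19], truncation [20], and the exponential tail of matrix multiplicative weights [13].

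### 1.3 Notation

Throughout, $L,N\ge2$ and $m=\min(L,N)$. We identify a series with its Page matrix, and the time $t=i+(j-1)L$ with the entry $(i,j)$. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, and its operator and Frobenius norms are $\|A\|$ and $\|A\|_F$. Scalar functions act on symmetric matrices through their eigenvalues.

For $1\le r\le m$, let $M_r$ be a best approximation of $M$ of rank at most $r$, and set
$$\delta_r^2=\frac{\|M-M_r\|_F^2}{T},\qquad n_r=\frac{pT}{r(L+N)} .$$
We fix a number $\kappa\ge2$. The constants $c,C,C_0$ depend only on $\kappa$, and $c,C$ may change between lines.

### 1.4 Organization

Section 2 treats the deterministic prediction problem. Section 3 gives the algorithms, Section 4 their guarantees, and Section 5 examples. All proofs are in the appendices.

## 2 Sequential Matrix Estimation

### 2.1 Problem setup

A real $L\times N$ matrix $Z$ with columns $z_1,\dots,z_N$ is revealed in time order: column by column, each from top to bottom. Each entry must be predicted before it is seen.

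**Definition 2.1.** Let $\varphi:\mathbb R\to[1,\infty)$ be convex and nondecreasing. At the start of column $j$, the predictor $\mathrm{SME}(\varphi)$ forms
$$S_{j-1}=\sum_{l<j}z_lz_l^\top,\qquad \Sigma=\varphi(S_{j-1}).$$
For row $i$, with $J=\{1,\dots,i-1\}$, it computes
$$u_i=\Sigma_{iJ}\Sigma_{JJ}^{-1}Z_{Jj},\qquad d_i=\Sigma_{ii}-\Sigma_{iJ}\Sigma_{JJ}^{-1}\Sigma_{Ji},$$
and predicts $\hat Z_{ij}=u_i/d_i$. We write $h_{ij}=1-1/d_i$.

Since $\Sigma\succeq I$, we have $d_i\ge1$ and $0\le h_{ij}<1$. Both $\hat Z_{ij}$ and $h_{ij}$ depend only on earlier entries. Each column costs one eigendecomposition and one Cholesky factorization of an $L\times L$ matrix.

### 2.2 Properties of the predictor

Let $F(x)=\int_0^x dy/\varphi(y)$.

**Lemma 2.1 (potential inequality).** *For every symmetric matrix $S$ and every vector $z$,*
$$z^\top\varphi(S)^{-1}z\;\frac{\det\varphi(S)}{\det\varphi(S+zz^\top)}\le\operatorname{tr}F(S+zz^\top)-\operatorname{tr}F(S).$$

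Allowing general $\varphi$ matters. A function that is flat on the spectrum of the noise keeps the predictor from paying for noise directions.

**Theorem 2.1.** *Let $v,R\ge0$ and $\Phi=F+(R+vN)\log\varphi$. For every real matrix $Z$,*
$$\|Z-\hat Z\|_F^2\le\operatorname{tr}\Phi(ZZ^\top)+\sum_t h_t(Z_t^2-v)+\sum_j\big(\|z_j\|^2-R\big)_+ .$$

One useful choice of $\varphi$ is
$$\varphi_\Lambda(x)=1+\log\big(1+e^{x/\Lambda}/L\big).\tag{2}$$

**Corollary 2.1.** *Suppose $|Z_t|\le B$ for all $t$, and take $\Lambda=B^2(L+N)$. For all $1\le r\le m$ simultaneously, $\mathrm{SME}(\varphi_\Lambda)$ satisfies*
$$\|Z-\hat Z\|_F^2\le\min_{\operatorname{rank}A\le r}\|Z-A\|_F^2+4B^2r(L+N)\log(L+2).$$

## 3 Algorithm

### 3.1 Notations and definitions

Let $\pi_t\in\{0,1\}$ indicate that $X(t)$ is observed, and let $\operatorname{clip}$ be the projection onto $[-\sigma,\sigma]$. Set
$$v=\sigma^2/p,\qquad w=v(L+N),$$
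so that $rw/T=\sigma^2/n_r$. Let $C_0\ge2$ be the constant of Lemma C.1.

### 3.2 Algorithm description

**Forecast.** Choose $\epsilon\in(0,1]$.

1. Put $Y_t=\pi_tX(t)/p$.
2. Run $\mathrm{SME}(\varphi)$ on $Y$, where
$$\varphi(x)=1+\frac{(x-\lambda)_+}{\epsilon w},\qquad\lambda=\frac{4C_0w}{\epsilon^2}.$$
3. Output $\hat f_F(t)=\operatorname{clip}(\hat Y_t)$.

**Unknown $p$.** Forecast zero on the first column, and let $\hat p$ be the fraction of that column which is observed. If $\hat p=0$, keep forecasting zero. Otherwise replace the first column by zeros, and proceed with $Y_t=\pi_tX(t)/\hat p$ and $v=(1+\epsilon)\sigma^2/\hat p$.

**Robust forecast.** Suppose the observation probabilities are known only to lie in $[p,Kp]$. Put $\bar v=10Kv$ and $\bar w=10Kw$. At each time $t$:

1. Compute $\hat Z_t$ from $Z_1,\dots,Z_{t-1}$ by $\mathrm{SME}(\varphi_\Lambda)$ with $\Lambda=4\bar w$.
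2. Output $\hat f_R(t)=\operatorname{clip}(\hat Z_t)$.
3. Form $Y_t=\hat f_R(t)+\pi_t\big(X(t)-\hat f_R(t)\big)/p$.
4. Record $Z_t=Y_t\mathbf 1\{Y_t^2\le\bar w/\log T\}$.

None of these procedures uses $r$ or $\delta$.

## 4 Main Results

### 4.1 Properties

**Property 4.1 (independent observations).**

**A.** The $X(t)$ are independent, with $\mathbb EX(t)=f(t)$, $\mathbb EX(t)^2\le\sigma^2$ and $\mathbb E\exp\big(X(t)^2/(\kappa\sigma)^2\big)\le2$.

**B.** The $\pi_t$ are independent Bernoulli$(p)$ variables, independent of $X$.

An $(r,\delta)$-imputable series in the sense of [1] has this property, with $\delta_r\le\delta$. We separate the second moment from the sub-Gaussian norm because the second moment determines the leading constant.

**Property 4.2 (dependent observations).** The pairs $(\pi_t,\pi_tX(t))$ are adapted to a filtration $(\mathcal F_t)$, and the following hold almost surely.

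**A.** The probability $p_t=\mathbb P(\pi_t=1\mid\mathcal F_{t-1})$ lies in $[p,Kp]$.

**B.** $\mathbb E[\pi_tX(t)\mid\mathcal F_{t-1}]=p_tf(t)$ and $\mathbb E[\pi_tX(t)^2\mid\mathcal F_{t-1}]\le p_t\sigma^2$.

Either property implies $|f(t)|\le\sigma$. Neither requires additive noise.

### 4.2 Forecast

**Theorem 4.1.** *Assume Property 4.1 and $p(L+N)\ge8\kappa^4\epsilon^{-2}\log^2T$. For every $1\le r\le m$,*
$$\mathrm{MSE}(\hat f_F,f)\le(1+2\epsilon)\Big[\delta_r^2+\frac wT\sum_{l\le r}\log\Big(1+\frac{s_l(M)^2}{w}\Big)\Big]+\frac{C\sigma^2}{\epsilon^2n_r}.\tag{3}$$
*In particular,*
$$\mathrm{MSE}(\hat f_F,f)\le(1+2\epsilon)\Big[\delta_r^2+\sigma^2\frac{\log(1+n_r)}{n_r}\Big]+\frac{C\sigma^2}{\epsilon^2n_r}.\tag{4}$$
*The version for unknown $p$ satisfies (4) with $1+C\epsilon$ in place of $1+2\epsilon$.*

For fixed $\epsilon$ and large $T$, the condition on $p$ is weaker than the condition $p\ge\max(L,N)^{-1+\zeta}$ of [1].

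### 4.3 Optimality

Consider all models that satisfy Property 4.1 and whose Page matrix is entrywise within $\delta$ of a matrix of rank at most $r$. Let $\mathcal R$ be the smallest worst-case MSE over this class among all forecasters, efficient or not. Write $n=n_r$.

**Theorem 4.2.** *Let $1\le r\le m$ and $0\le\delta\le\sigma$.*

*(i) We have $\mathcal R\ge c\big(\delta^2+\sigma^2n^{-1}\log(1+n)\big)$.*

*(ii) Let $0<\epsilon\le1/4$, $\delta\le\epsilon\sigma$ and $n'=\epsilon^2n/(100\log^2T)$. Then*
$$\mathcal R\ge\delta^2+(1-4\epsilon^2)\Big(1-\frac{\log(1+n')}{n'}\Big)\sigma^2\frac{\log(1+n')}{n}-\frac{C\sigma^2}{T^2}.$$

**Corollary 4.1 (minimax risk).** *If $p(L+N)\ge8\kappa^4\log^2T$, then*
$$\mathcal R\asymp\delta^2+\sigma^2\frac{\log(1+n)}n .$$
*If $T\to\infty$, $\delta/\sigma\to0$ and $\log n/\log\log T\to\infty$, then*
$$\mathcal R=(1+o(1))\Big(\delta^2+\sigma^2\frac{\log n}{n}\Big).$$
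*In that case $\hat f_F$ with $\epsilon=(\log\log T)^{-1/2}$ attains this risk, whether or not $p$ is known.*

For example, take $L=N=\sqrt T$ and $\delta=0$, with $r$ and $p$ fixed. The minimax risk is then asymptotic to $\sigma^2r\log T/(p\sqrt T)$.

### 4.4 Dependent observations

**Theorem 4.3.** *Assume Property 4.2. For every $1\le r\le m$,*
$$\mathrm{MSE}(\hat f_R,f)\le2(K+1)\delta_r^2+CK\sigma^2\frac{\log T}{n_r}.$$

By Theorem 4.2(i), this is optimal up to a constant when $K$ is bounded and $n_r$ is at least a fixed power of $T$.

## 5 Families of Time Series Covered

Section 5 of [1] verifies imputability for linear recurrences, functions with compact support, sublinear trends and their sums. Each pair $(r,\delta)$ obtained there can be substituted into (4), which then bounds the out-of-sample error. We record three cases.

### 5.1 Seasonal profiles with arbitrary amplitudes

Let $f(i+(j-1)L)=\sum_{l\le r}a_l(i)b_l(j)$, where the profiles $a_l$ and the amplitudes $b_l$ are arbitrary. Then $\delta_r=0$, although $f$ need not satisfy any short recurrence. A profile may be weak, or may first appear late in the series.

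### 5.2 Recurrences with change points

**Proposition 5.1.** *Suppose $\{1,\dots,T\}$ splits into $Q$ intervals, on each of which $f$ obeys a linear recurrence of order at most $G$. Then $\operatorname{rank}M<Q(G+1)$.*

Subspace inclusion generally fails for such a series, but Theorem 4.1 applies.

### 5.3 Functions with compact support

As in [1], let $f=g\circ\psi$, where $g$ is $\mathcal L$-Lipschitz and
$$\psi(t+s)=\sum_{l=1}^G\alpha_la_l(t)b_l(s),\qquad|\alpha_l|\le B,\quad a_l,b_l\in[0,1].$$

**Proposition 5.2.** *Under the assumptions of Theorem 4.1 with $\epsilon=1$,*
$$\mathrm{MSE}(\hat f_F,f)\le C'(pm)^{-2/(G+2)},$$
*where $C'$ depends only on $G,B,\mathcal L,\sigma,\kappa$.*

For $L\le N$, optimizing the imputation bound of [1] on this class gives $p^{-1}L^{-1/(G+2)}$. Proposition 5.2 doubles that exponent of $L$, and does so for forecasting.

## 6 Conclusion

An approximately low-rank Page matrix is enough for one-step forecasting. The minimax risk is asymptotic to $\delta^2+\sigma^2n^{-1}\log n$, and it is attained in polynomial time. Our algorithms take $L$ and $\sigma$ as given. We have not determined the exact constant under Property 4.2, or when $n$ is only polylogarithmic in $T$.

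## References

1. A. Agarwal, M. J. Amjad, D. Shah, D. Shen. Model agnostic time series analysis via matrix estimation. *POMACS* 2(3), 2018. arXiv:1802.09064.
2. A. Agarwal, A. Alomar, D. Shah. On multivariate singular spectrum analysis: tensor and matrix variants. arXiv:2006.13448.
3. A. Alomar, M. Dahleh, S. Mann, D. Shah. SAMoSSA: multivariate singular spectrum analysis with stochastic autoregressive noise. arXiv:2305.16491.
4. D. Shen. From control to treatment: causal forecasting beyond the observed panel. arXiv:2606.18512.
5. A. Juditsky, A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: oracle inequalities. arXiv:0809.0814.
6. D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.
7. S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.* 43, 2015.
8. V. Koltchinskii, K. Lounici, A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39, 2011.
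9. O. Klopp. Matrix completion by singular value thresholding: sharp bounds. *Electron. J. Stat.* 9, 2015.
10. J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* 30, 1984.
11. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
12. E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.
13. M. Warmuth, D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR* 9, 2008.
14. V. Vovk. Competitive on-line statistics. *Int. Stat. Rev.* 69, 2001.
15. K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Mach. Learn.* 43, 2001.
16. A. Carpentier, C. Vernade, Y. Abbasi-Yadkori. The elliptical potential lemma revisited. arXiv:2010.10182.
17. M. Tipping, C. Bishop. Probabilistic principal component analysis. *JRSS B* 61, 1999.
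18. H. Shen, J. Z. Huang. Interday forecasting and intraday updating of call center arrivals. *Manuf. Serv. Oper. Manag.* 10, 2008.
19. J. Robins, A. Rotnitzky, L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA* 89, 1994.
20. J. Fan, W. Wang, Z. Zhu. A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. arXiv:1603.08315.
21. R. Bhatia. *Matrix Analysis*. Springer, 1997.
22. A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.

## Appendix A. Useful Theorems

For a smooth function $\psi$, let $\psi[x,y]=(\psi(y)-\psi(x))/(y-x)$, with $\psi[x,x]=\psi'(x)$. We use the Daleckii–Krein formula for a perturbation of rank one.

**Theorem A.1** ([21, Theorem V.3.3]). *Let $S(s)=S+szz^\top$ have eigenvalues $x_\alpha$ and orthonormal eigenvectors $e_\alpha$. Put $c_\alpha=\langle z,e_\alpha\rangle^2$. Then*
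$$\frac d{ds}\operatorname{tr}\psi(S(s))=z^\top\psi'(S(s))z,\qquad\frac d{ds}\,z^\top\psi(S(s))z=\sum_{\alpha,\beta}\psi[x_\alpha,x_\beta]\,c_\alpha c_\beta .$$

**Theorem A.2** ([22, Corollary 3.12 and Remark 3.13], applied to the symmetric dilation). *Let $W$ be an $L\times N$ matrix with independent centered entries, each bounded by $B$ and of variance at most $v$. For an absolute constant $C$ and all $x\ge0$,*
$$\mathbb P\big(\|W\|>C\sqrt{v(L+N)}+x\big)\le(L+N)\,e^{-x^2/(CB^2)}.$$

We also use Weyl's inequality, $s_l(A+W)\le s_l(A)+\|W\|$, and the Eckart–Young theorem, $\sum_{l>r}s_l(Z)^2\le\|Z-A\|_F^2$ whenever $\operatorname{rank}A\le r$.

## Appendix B. Sequential Estimation Analysis

### B.1 Proof of Lemma 2.1

Convolve $\varphi$ with a smooth, compactly supported probability density. The result is still convex, nondecreasing and at least $1$. It converges to $\varphi$ locally uniformly as the support shrinks, and both sides of the lemma pass to this limit. So we may assume that $\varphi$ is smooth.

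Put $q=1/\varphi$ and $b=\varphi'/\varphi\ge0$. For $x\le y$, convexity gives $\varphi[x,y]\le\varphi'(y)$. Hence
$$q[x,y]=-q(x)q(y)\,\varphi[x,y]\ge-q(x)b(y).\tag{5}$$
Since $b=\varphi'q$ and $\varphi'$ is nonnegative and nondecreasing, (5) gives
$$b[x,y]=\varphi'(x)\,q[x,y]+\varphi'[x,y]\,q(y)\ge-b(x)b(y).$$
Divided differences are symmetric. Therefore, for all $x$ and $y$,
$$q[x,y]\ge-q(x)b(y)-b(x)q(y),\qquad b[x,y]\ge-b(x)b(y).\tag{6}$$

Define
$$g(s)=z^\top q(S(s))z,\qquad\gamma(s)=z^\top b(S(s))z,\qquad D(s)=\frac{\det\varphi(S(s))}{\det\varphi(S)}.$$
Theorem A.1 and (6) yield
$$D'=\gamma D,\qquad g'\ge-2\gamma g,\qquad\gamma'\ge-\gamma^2 .$$
It follows that $(gD^2)'=(g'+2\gamma g)D^2\ge0$ and $D''=(\gamma'+\gamma^2)D\ge0$. Since $D(0)=1$, for $0\le s\le1$ we get
$$g(s)\ge\frac{g(0)}{D(s)^2}\ge\frac{g(0)}{\big(1+s(D(1)-1)\big)^2}.$$
Integrate over $[0,1]$. The right side gives $g(0)/D(1)$. Since $F'=q$, the left side gives $\operatorname{tr}F(S+zz^\top)-\operatorname{tr}F(S)$. ∎

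### B.2 Proof of Theorem 2.1

Fix a column $z=z_j$ and let $g_j=z^\top\Sigma^{-1}z$. The Cholesky factorization of $\Sigma$ gives
$$g_j=\sum_i\frac{(Z_{ij}-u_i)^2}{d_i},\qquad\det\Sigma=\prod_id_i .$$
For real $x,u$ and $d\ge1$, expanding the squares shows
$$\Big(x-\frac ud\Big)^2=\frac{(x-u)^2}d+\Big(1-\frac1d\Big)x^2-\frac1d\Big(1-\frac1d\Big)u^2 .$$
Dropping the last term and summing over $i$,
$$\|z_j-\hat z_j\|^2\le g_j+\sum_ih_{ij}Z_{ij}^2 .\tag{7}$$

Let $D_j=\det\varphi(S_j)/\det\varphi(S_{j-1})$. Since $S_j\succeq S_{j-1}$ and $\varphi$ is nondecreasing, $D_j\ge1$. From $1-1/d\le\log d$ we obtain
$$\sum_ih_{ij}\le\log\det\varphi(S_{j-1})\le\log\det\varphi(S_N).\tag{8}$$

Next write $g_j=g_j/D_j+g_j(1-1/D_j)$. Lemma 2.1 bounds the first term. For the second, use $g_j\le\|z_j\|^2$ and $1-1/D_j\le\min(1,\log D_j)$. This gives
$$g_j\le\operatorname{tr}F(S_j)-\operatorname{tr}F(S_{j-1})+R\log D_j+(\|z_j\|^2-R)_+ .$$
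The sum over $j$ telescopes, with $F(0)=0$ and $\log\varphi(0)\ge0$. Finally, write $h_tZ_t^2=vh_t+h_t(Z_t^2-v)$ in (7), apply (8) to each of the $N$ columns, and note that $S_N=ZZ^\top$. ∎

By (7), $\|z_j-\hat z_j\|^2\le2\|z_j\|^2$. Hence the predictions are square integrable whenever the data are.

### B.3 Proof of Corollary 2.1

Take $\varphi=\varphi_\Lambda$ and any $R,v\ge0$ with $R+vN=\Lambda$. With $y=e^{x/\Lambda}/L$,
$$\Phi'(x)=\frac{1+y/(1+y)}{1+\log(1+y)}\le1,\qquad\Phi(0)\le\frac\Lambda L .$$
So $\Phi(x)\le x+\Lambda/L$ for $x\ge0$.

For $x\ge0$ we also have $1+(x/\Lambda-\log L)_+\le\varphi(x)\le2+x/\Lambda$. Hence
$$\Phi(x)\le\Lambda\log L+2\Lambda\log(2+x/\Lambda).$$

Use the second bound for the $r$ largest eigenvalues of $ZZ^\top$, and the first for the others. By Eckart–Young, for every $A$ of rank at most $r$,
$$\operatorname{tr}\Phi(ZZ^\top)\le\|Z-A\|_F^2+\Lambda r\Big[1+\log L+2\log\Big(2+\frac{\|Z\|_F^2}\Lambda\Big)\Big].\tag{9}$$
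Now choose $v=B^2$ and $R=B^2L$. The last two sums in Theorem 2.1 are then at most zero, and $\|Z\|_F^2/\Lambda\le L$. ∎

## Appendix C. Forecast Analysis

In C.1 and C.2 we assume the hypotheses of Theorem 4.1 and set $R=vL+\epsilon w$. Note that $1/p\le L+N\le T$.

### C.1 Two noise estimates

**Lemma C.1.** *There is $C_0\ge2$ such that $\mathcal E=\{\|Y-M\|^2\le C_0w\}$ has probability at least $1-3T^{-3}$.*

*Proof.* Replace $X(t)$ by zero when $|X(t)|>u:=2\kappa\sigma\sqrt{\log T}$. Each replacement has probability at most $2T^{-4}$, so none occurs with probability at least $1-2T^{-3}$. By Cauchy–Schwarz, each mean changes by at most $\sqrt2\,\sigma T^{-2}$. The mean matrix therefore changes by at most $\sigma\le\sqrt w$ in operator norm.

After truncation and centering, the entries of $Y$ are bounded by $2u/p$ and have variance at most $v$. Apply Theorem A.2 with $x=C\sigma p^{-1}\log T$, where $C$ is large enough to make the probability at most $T^{-3}$. Since $p(L+N)\ge\log^2T$, we have $x\le C\sqrt w$. ∎

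**Lemma C.2.** *The columns $y_j$ of $Y$ satisfy $\sum_j\mathbb E(\|y_j\|^2-R)_+\le2\kappa^4v/\epsilon$.*

*Proof.* Let $U_t=X(t)^2/\sigma^2$ and $\theta=\epsilon/(2\kappa^4)$. We have $\mathbb EU_t\le1$, $\mathbb Ee^{U_t/\kappa^2}\le2$ and $\theta\kappa^2\le1$. The exponential series then gives $\mathbb Ee^{\theta U_t}\le1+\theta+\theta^2\kappa^4$.

Let $V$ be the sum of $\pi_tU_t$ over column $j$. Then $\|y_j\|^2=vV/p$ and $\mathbb Ee^{\theta V}\le\exp(pL(\theta+\theta^2\kappa^4))$. Using $x_+\le e^{\theta x}/\theta$,
$$\mathbb E(\|y_j\|^2-R)_+=\frac vp\,\mathbb E\big(V-pL-\epsilon p(L+N)\big)_+\le\frac v{p\theta}\exp\Big(-\frac{\epsilon^2p(L+N)}{4\kappa^4}\Big)\le\frac v{\theta T}.$$
Sum over $j$. ∎

### C.2 Proof of Theorem 4.1

We bound the error of $\hat Y$, since clipping can only reduce it.

**Reduction to the potential.** The variables $\hat Y_t$ and $h_t$ depend only on the past. The variable $Y_t$ is independent of the past, with mean $f(t)$ and second moment at most $v$. Hence $\mathbb Eh_t(Y_t^2-v)\le0$, and
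$$\mathbb E\|Y-\hat Y\|_F^2-\mathbb E\|Y-M_r\|_F^2=\mathbb E\|\hat Y-M\|_F^2-T\delta_r^2 .$$
Theorem 2.1 and Lemma C.2 give
$$\mathbb E\|\hat Y-M\|_F^2\le T\delta_r^2+\mathbb E\big[\operatorname{tr}\Phi(YY^\top)-\|Y-M_r\|_F^2\big]+Cv/\epsilon .\tag{10}$$
Here $R+vN=(1+\epsilon)w$, so for $x\ge0$,
$$\Phi(x)=\min(x,\lambda)+(1+2\epsilon)\,w\log\Big(1+\frac{(x-\lambda)_+}{\epsilon w}\Big).$$

**The first $r$ singular values.** On $\mathcal E$, Weyl's inequality gives $s_l(Y)\le s_l(M)+\sqrt\lambda/2$. Hence $(s_l(Y)^2-\lambda)_+\le2s_l(M)^2$, and
$$\Phi(s_l(Y)^2)\le(1+2\epsilon)\,w\log\Big(1+\frac{s_l(M)^2}w\Big)+\lambda+3w\log\frac2\epsilon .\tag{11}$$
The last two terms total at most $Cw/\epsilon^2$.

**The remaining singular values.** For $y\ge0$,
$$3w\log\Big(1+\frac y{\epsilon w}\Big)\le3w\log\frac3\epsilon+3w\log\Big(1+\frac y{3w}\Big)\le3w\log\frac3\epsilon+y .$$
Therefore $\Phi(x)\le x+3w\log(3/\epsilon)\,\mathbf 1\{x>\lambda\}$.

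On $\mathcal E$, the inequality $s_l(Y)^2>\lambda$ forces $s_l(M)^2>\lambda/4$. At most $4T\delta_r^2/\lambda$ indices $l>r$ satisfy the latter. Using Eckart–Young, $\epsilon\log(3/\epsilon)\le\log3$ and $C_0\ge2$, we obtain on $\mathcal E$
$$\sum_{l>r}\Phi(s_l(Y)^2)\le\|Y-M_r\|_F^2+\frac{3\epsilon^2\log(3/\epsilon)}{C_0}\,T\delta_r^2\le\|Y-M_r\|_F^2+2\epsilon T\delta_r^2 .\tag{12}$$

**The complement of $\mathcal E$.** We always have $\Phi(x)\le3x/\epsilon$. Also $\mathbb EX(t)^4\le2\kappa^4\sigma^4$, which gives $\mathbb E\|Y\|_F^4\le CT^2v^2/p\le CT^3v^2$. By Cauchy–Schwarz and Lemma C.1,
$$\mathbb E\big[\mathbf 1_{\mathcal E^c}\operatorname{tr}\Phi(YY^\top)\big]\le Cv/\epsilon .$$

Insert this bound, (11) and (12) into (10), and divide by $T$. This proves (3). Concavity of the logarithm and $\|M\|_F^2\le\sigma^2T$ give (4).

**Unknown $p$.** Let $\mathcal G=\{|\hat p-p|\le\epsilon p/2\}$. Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\le4/(\epsilon^2pL)$. Because of clipping, $\mathcal G^c$ contributes at most $16\sigma^2/(\epsilon^2pL)$ to the MSE.

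On $\mathcal G$, the ratio $\rho=p/\hat p$ satisfies $|\rho-1|\le2|\hat p-p|/p\le\epsilon$. Condition on the first column. Before clipping, the procedure is exactly the algorithm for known $p$ applied to
$$X'(t)=\rho X(t)\mathbf 1\{t>L\},\qquad\sigma'^2=(1+\epsilon)\rho\,\sigma^2\in\big[\rho^2\sigma^2,\,(1+\epsilon)^2\sigma^2\big].$$
This series satisfies Property 4.1 with scale $\sigma'$. Its mean $f'$ has rank-$r$ approximation error at most $(1+\epsilon)\delta_r$. So the bound just proved applies to $\hat Y-f'$. Moreover,
$$(\hat Y_t-f(t))^2\le(1+\epsilon)(\hat Y_t-f'(t))^2+\frac2\epsilon\,(f'(t)-f(t))^2,$$
$$\frac1T\,\mathbb E\big[\mathbf 1_{\mathcal G}\|f'-f\|_2^2\big]\le\frac{\sigma^2}N+\frac{4\sigma^2}{pL}.$$
Since $1/N+1/(pL)\le1/n_r$, all additional terms are at most $C\sigma^2/(\epsilon^2n_r)$. ∎

### C.3 Proof of Theorem 4.3

Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$. Set
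$$e_t=f(t)-\hat f_R(t),\qquad\rho_t=p_t/p\in[1,K],\qquad\tau^2=\bar w/\log T .$$
Then
$$g_t:=\mathbb E_tY_t=\hat f_R(t)+\rho_te_t,\qquad\mathbb E_tZ_t^2\le\mathbb E_tY_t^2\le2\sigma^2+8K\sigma^2/p\le\bar v .$$
The truncation bias $b_t=\mathbb E_tZ_t-g_t$ satisfies $|b_t|\le\bar v/\tau$. Since $T\le(L+N)^2$, we get $\sum_tb_t^2\le\bar w\log T$.

**Regret.** Let $R=\Lambda-\bar vN\ge3\bar w$. Since $e^x\le1+2x$ on $[0,1]$, successive conditioning gives
$$\mathbb E\exp(\|z_j\|^2/\tau^2)\le\exp(2\bar vL/\tau^2)\le T^2 .$$
Hence $\mathbb E(\|z_j\|^2-R)_+\le\tau^2T^2e^{-R/\tau^2}\le\tau^2/T$.

Apply Theorem 2.1 with parameters $\bar v$ and $R$, and then (9) with $A=M_r$. We have $\mathbb Eh_t(Z_t^2-\bar v)\le0$ and $\mathbb E\|Z\|_F^2\le L\Lambda$. Jensen's inequality therefore gives
$$\mathbb E\sum_t\big[(Z_t-\hat Z_t)^2-(Z_t-A_t)^2\big]\le C\bar wr\log T .\tag{13}$$

**From regret to risk.** Fix $t$ and drop the subscript. Put $a=\hat Z-\hat f_R$ and $d=f-A$. The conditional expectation of the summand in (13) is
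$$(a-\rho e)^2-\big((\rho-1)e+d\big)^2-2b(a-e+d).$$
We bound the three terms in turn.

- Clipping and $|f|\le\sigma$ give $ae\le0$, so $(a-\rho e)^2\ge a^2+\rho^2e^2$.
- Cauchy–Schwarz gives $((\rho-1)e+d)^2\le\rho\big((\rho-1)e^2+d^2\big)$.
- The AM–GM inequality gives $2|b(a-e+d)|\le a^2+e^2/2+d^2+4b^2$.

The conditional expectation is thus at least $e^2/2-(K+1)d^2-4b^2$. Sum over $t$ and use (13), together with $\sum_td_t^2=T\delta_r^2$ and $\bar wr/T=10K\sigma^2/n_r$. ∎

## Appendix D. Lower Bound Analysis

### D.1 Proof of Theorem 4.2(i)

First take $X(t)=f(t)=\pm\delta$ with independent uniform signs. This shows $\mathcal R\ge\delta^2$.

For the other term, suppose $L\le N$. Split the rows into $r$ consecutive groups, each of size at least $L/(2r)$. A *block* is one group within one column. On each block let $f$ be an independent constant, uniform on $[-\sigma,\sigma]$. Let $X(t)\in\{-\sigma,\sigma\}$ have mean $f(t)$. Then $\operatorname{rank}M\le r$ and Property 4.1 holds.

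After $l$ observations in a block, the beta–binomial formula gives expected posterior variance $2\sigma^2/(3(l+2))$. Before the $i$th position of the block, $l$ has mean $p(i-1)$. By Jensen's inequality and comparison with an integral, the Bayes loss of the block is at least
$$\sum_i\frac{2\sigma^2}{3(2+p(i-1))}\ge\frac{2\sigma^2}{3p}\log\Big(1+\frac{pL}{4r}\Big).$$
There are $rN$ blocks, and $n\le pL/r\le2n$. Hence $\mathcal R\ge\sigma^2\log(1+n)/(12n)$.

If $L>N$, split the columns into groups instead and take blocks within rows. The same computation applies. ∎

### D.2 Proof of Theorem 4.2(ii)

**The prior.** Set $\tau=\epsilon\sigma/(10\log T)$ and $\nu^2=(1-4\epsilon^2)\sigma^2$. Draw independent vectors $a_i,b_j\sim N(0,I_r)$ and independent uniform signs $\zeta_{ij}$. Let
$$M_{ij}=\frac\tau{\sqrt r}\,a_i^\top b_j+\delta\zeta_{ij},\qquad X_{ij}\sim N(M_{ij},\nu^2),$$
where the $X_{ij}$ are independent given $M$.

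**Bayes risk at one entry.** Fix $(i,j)$. In addition to the past, give the forecaster the whole observation pattern, all earlier signs, and all factors except $a_i$ and $b_j$. This can only lower the Bayes risk. The sign $\zeta_{ij}$ is independent of this information and of the factors, so it contributes exactly $\delta^2$.

No earlier entry involves both $a_i$ and $b_j$. Their posteriors are therefore independent Gaussians. Call their means $\bar a$ and $\bar b$. With $\eta=\tau^2/(r\nu^2)$, their covariances are
$$P=\Big(I+\eta\sum_{j'<j}\pi_{ij'}b_{j'}b_{j'}^\top\Big)^{-1},\qquad Q=\Big(I+\eta\sum_{i'<i}\pi_{i'j}a_{i'}a_{i'}^\top\Big)^{-1}.$$
The posterior variance of $a_i^\top b_j$ is $\operatorname{tr}PQ+\bar a^\top Q\bar a+\bar b^\top P\bar b$. Given only the pattern and the other factors, $\bar a\bar a^\top$ has mean $I-P$ and $\bar b\bar b^\top$ has mean $I-Q$. The expected posterior variance is thus
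$$\mathbb E\big[\operatorname{tr}P+\operatorname{tr}Q-\operatorname{tr}PQ\big].$$

The matrices $P$ and $Q$ are independent. By rotation invariance, $\mathbb EQ=\alpha_iI$ and $\mathbb EP=\alpha_jI$ for some numbers $\alpha_l\in(0,1]$. Jensen's inequality gives
$$\alpha_i\ge\frac r{\mathbb E\operatorname{tr}Q^{-1}}=\frac1{1+\eta p(i-1)},$$
and likewise for $\alpha_j$. The Bayes risk at $(i,j)$ is therefore at least $\delta^2+\tau^2(\alpha_i+\alpha_j-\alpha_i\alpha_j)$.

**Averaging over entries.** Let $H(x)=x^{-1}\log(1+x)$, which is decreasing. Comparison with an integral shows that the average of $\alpha_1,\dots,\alpha_k$ is at least $H_k:=H(\eta pk)$. The function $x+y-xy$ is nondecreasing in each variable on $[0,1]^2$, and $\eta pm\ge n'$. So the average Bayes risk is at least
$$\delta^2+\tau^2(H_L+H_N-H_LH_N)\ge\delta^2+\big(1-H(n')\big)\,\tau^2(H_L+H_N).$$
Furthermore,
$$\tau^2(H_L+H_N)\ge\frac{r\nu^2}p\Big(\frac1L+\frac1N\Big)\log(1+n')=\nu^2\,\frac{\log(1+n')}n .$$

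**Restriction to the class.** We have
$$\mathbb E\exp\Big(\pm\frac{a_i^\top b_j}{2\sqrt r}\Big)=\Big(1-\frac1{4r}\Big)^{-r/2}\le\frac2{\sqrt3}.$$
By Markov's inequality and a union bound, the event
$$\mathcal B=\Big\{\max_{i,j}\tau|a_i^\top b_j|/\sqrt r\le\epsilon\sigma\Big\}$$
has probability at least $1-3T^{-4}$. The same moment bound gives $\mathbb EM_{ij}^4\le C\sigma^4$.

On $\mathcal B$ we have $M_{ij}^2+\nu^2\le\sigma^2$. A Gaussian integral then gives $\mathbb E[e^{X_{ij}^2/(4\sigma^2)}\mid M]\le\sqrt2\,e^{1/4}<2$. So on $\mathcal B$ the model belongs to the class.

Clipping never increases the error on the class, so it suffices to consider forecasts in $[-\sigma,\sigma]$. For these, Cauchy–Schwarz shows that $\mathcal B^c$ contributes at most $C\sigma^2/T^2$ to the Bayes risk. Subtracting this amount proves the claim. ∎

### D.3 Proof of Corollary 4.1

For the first statement, the lower bound is Theorem 4.2(i). If $n\ge1$, the upper bound is (4) with $\epsilon=1$. If $n<1$, it follows from $\mathrm{MSE}\le4\sigma^2$ and $n^{-1}\log(1+n)\ge\log2$.

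For the second statement, $p(L+N)\ge n$, and $n$ eventually exceeds every fixed power of $\log T$. So Theorem 4.1 applies with $\epsilon^{-2}=\log\log T=o(\log n)$, which gives the upper bound. In Theorem 4.2(ii) with $\epsilon$ fixed, we have $n'\to\infty$, $\log n'/\log n\to1$ and $T^{-2}=o(1/n)$. Letting $\epsilon\to0$ afterwards gives the lower bound. ∎

## Appendix E. Model Analysis

### E.1 Proof of Proposition 5.1

The columns contained in one interval obey a common recurrence of order at most $G$, so they span a space of dimension at most $G$. At most $Q-1$ columns meet more than one interval. Hence $\operatorname{rank}M\le QG+Q-1$. ∎

### E.2 Proof of Proposition 5.2

We may assume $pm\ge1$, since otherwise $\mathrm{MSE}\le4\sigma^2$ suffices.

Following [1], partition $[0,1]^G$ into $k^G$ equal cubes. Group the rows $i$ by the cube containing $(a_1(i),\dots,a_G(i))$, and replace each row by a fixed member of its group. The resulting matrix has rank at most $k^G$ and entrywise error at most $\mathcal LBG/k$. Hence $\delta_l^2\le C'l^{-2/G}$.

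For $l\ge2$ we have $\lceil l/2\rceil s_l(M)^2\le T\delta_{\lfloor l/2\rfloor}^2$, and $s_1(M)^2\le\sigma^2T$. So $s_l(M)^2\le C'Tl^{-1-2/G}$ for all $l$.

Take $r=\lceil(pm)^{G/(G+2)}\rceil\le m$. Since $w/T\asymp\sigma^2/(pm)$,
$$\sum_{l\le r}\log\Big(1+\frac{s_l(M)^2}w\Big)\le\sum_{l\le r}\log\Big(1+C'(r/l)^{1+2/G}\Big)\le C'r .$$
Now (3) gives $\mathrm{MSE}\le C'\big(r^{-2/G}+r/(pm)\big)\le C'(pm)^{-2/(G+2)}$. ∎
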